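# The Demand for Labels: Exact Regret in Costly Bandits with the RBF Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

When reward observations are costly and actions are correlated, a learner can label cheap actions in place of expensive ones. We ask how large a price difference must be before an optimal learner does so, and answer the question for the RBF kernel on a compact domain in $\mathbb R^d$. For every fixed positive continuous cost, we determine the high-probability minimax regret, including its leading constant. It depends on the cost only through its mean under the equilibrium measure of the domain, which on an interval is the arcsine law. On the flat instance, every asymptotically optimal policy distributes its labels according to this measure, whatever the prices. With two price levels, substitution begins only at price ratios $\exp(\Theta(\log T/\log\log T))$. There we find the exact regret in terms of a demand curve, which reaches zero at a choke price given by a Green function. The upper bounds use a new elimination algorithm, which is also optimal in expectation up to constant factors for fixed costs.

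## 1 INTRODUCTION

When feedback has to be bought, correlation offers a way to save. An engineer who finds one operating regime expensive to test can test neighbouring regimes and infer the rest. Inference amplifies noise, however, so many cheap measurements are needed to replace one expensive measurement. Whether the exchange pays depends on the prices.

Bandits with Costly Reward Observations (BwCRO) model this decision by adding the price of each requested label to the regret [Krueger et al., 2020, Tucker et al., 2023]. Schur et al. [2026] allow correlated actions and an action-dependent cost $c$. They bound the regret by $O(T^{2/3}(\beta_T\Gamma_T(c))^{1/3})$, where $\Gamma_T(c)$ is a cost-adjusted information gain and $\beta_T$ is a confidence parameter. In their experiments with the RBF kernel, the regret barely moves as the price of one arm rises, because their algorithm turns to cheap neighbours.

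This suggests a question about the problem itself. *How does an optimal learner's demand for labels respond to their price?* The RBF kernel looks like the best case for substitution, since the rewards on any open set determine all the others. We show that, to first order, demand does not respond to any fixed price difference, and we locate the scale at which it does.

**Contributions.** First, for fixed costs we prove that the minimax regret at confidence $1-\delta$, as $\delta\to0$, is asymptotic to
$$\left(\frac{27\sigma^2T^2\log(1/\delta)}{2\,d!}\Big(\frac{2\log T}{3\log\log T}\Big)^d\int c\,d\mu_{\mathcal X}\right)^{1/3},$$
where $\mu_{\mathcal X}$ is the equilibrium measure of the domain. We also determine the expected regret up to a factor depending only on $d$. Second, we show that on the flat instance every optimal policy has limiting label distribution $\mu_{\mathcal X}$, independently of $c$. Third, we let the price of a region grow with $T$, and identify the demand curve and the price at which the regret saturates. Finally, we show that $\Gamma_T(c)$ asymptotically depends only on $\max c$ for this kernel, so it does not capture how regret depends on costs.

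## 2 PROBLEM SETTING

Let $\mathcal X\subset\mathbb R^d$ be compact with nonempty interior, and let $k(x,y)=\exp(-|x-y|^2/(2\ell^2))$. The unknown reward $f$ belongs to the RKHS ball $\mathcal F=\{f:\|f\|_k\le B\}$. We write $\Delta_f=\max_{\mathcal X}f-f$, and $\|\cdot\|_E$ for the supremum norm on a set $E$.

**Costly observations.** In round $t\in[T]$ the learner chooses $x_t\in\mathcal X$ and $o_t\in\{0,1\}$, using its past and internal randomness. If $o_t=1$, it pays the known cost $c(x_t)$ and sees $f(x_t)+\varepsilon_t$, with independent noise $\varepsilon_t\sim\mathcal N(0,\sigma^2)$. Define the label measure and the regret by
$$\Lambda(\varphi):=\sum_{t=1}^To_t\varphi(x_t),\qquad R_T:=\sum_{t=1}^T\Delta_f(x_t)+\Lambda(c).$$

**Minimax regret.** We study
$$R^*_T(c):=\inf_{\text{policies}}\sup_{f\in\mathcal F}\mathbb E_fR_T,\qquad R^*_{T,\delta}(c):=\inf\Big\{r:\text{some policy has }\sup_{f\in\mathcal F}\mathbb P_f(R_T>r)\le\delta\Big\}.$$
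Limits are taken as $T\to\infty$ with $\mathcal X,\ell,B,\sigma$ fixed, and $\sim$ means that the ratio tends to one. We assume that $\delta=\delta_T\to0$ and $L:=\log(1/\delta)=T^{o(1)}$. This covers $\delta=1/T$ as well as arbitrarily slow decay. Put
$$n_T:=\frac{2\log T}{3\log\log T},\qquad N_T:=\frac{n_T^d}{d!},\qquad \Psi(\rho):=\Big(\frac{27}{2}\sigma^2\rho LT^2\Big)^{1/3}.$$
Constants $C_d$ depend only on $d$.

## 3 PRELIMINARIES

Let $\mathcal P_m$ be the space of real polynomials of degree at most $m$, with dimension $N(m)=\binom{m+d}{d}$. At accuracy $T^{-1/3}$, the class $\mathcal F$ behaves like polynomials of degree $n_T$ (Lemma 8).

**Equilibrium measures.** We use standard notions from pluripotential theory [Klimek, 1991]. Let $\mathcal L$ be the class of plurisubharmonic functions $u$ on $\mathbb C^d$ with $u(z)\le\log^+|z|+O(1)$. For compact $E\subset\mathbb R^d$ with nonempty interior and bounded $Q$, set
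$$V_{E,Q}:=\sup\{u\in\mathcal L:u\le Q\text{ on }E\}.$$
This function is locally bounded. The normalized Monge–Ampère measure of its upper semicontinuous regularization $V^*_{E,Q}$ is a probability measure $\mu_{E,Q}$ on $E$, called the *equilibrium measure*. We omit $Q$ when it is zero. The Bernstein–Walsh inequality states that
$$|p(z)|\le\|p\|_E\,e^{mV_E(z)}\qquad(p\in\mathcal P_m,\ z\in\mathbb C^d).\tag{1}$$
The set $E$ is *regular* if its Green function $V_E$ is continuous. Finite unions of convex bodies are regular. On $[-1,1]^d$ the measure $\mu_E$ is the product of the arcsine laws $dx_i/(\pi\sqrt{1-x_i^2})$. On the unit ball its density is proportional to $(1-|x|^2)^{-1/2}$.

**Lemma 1** (Kiefer and Wolfowitz, 1960; Bloom et al., 2010, Theorem 3.1). *Let $Q$ be bounded and lower semicontinuous on $\mathcal X$. Some probability measure $\xi=\xi_m^Q$ on $\mathcal X$ maximizes the Gram determinant of the monomials of $\mathcal P_m$ in $L^2(e^{-2mQ}\xi)$. The reproducing kernel $K_m$ of $\mathcal P_m$ in this inner product satisfies*
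$$K_m(y,y)\le N(m)e^{2mQ(y)}\qquad(y\in\mathcal X),$$
*with equality $\xi$-almost everywhere. Moreover $\xi^Q_m\to\mu_{\mathcal X,Q}$ weakly.*

By Carathéodory's theorem we may take $\xi_m^Q$ to have at most $N(m)^2+1$ atoms. For $Q=0$, the lemma gives $\|p\|_{\mathcal X}^2\le N(m)\int p^2d\xi_m$ on $\mathcal P_m$.

**Definition 1** (Equilibrium cost). $\bar c:=\int c\,d\mu_{\mathcal X}$.

For comparison, let $\gamma_T(S)$ be the maximum of $\frac12\log\det(I+\sigma^{-2}(k(x_i,x_j))_{i,j})$ over $x_{1:T}\in S^T$. Schur et al. [2026] define $\Gamma_T(c)=\int_0^{c_{\max}}\gamma_T(\{c\ge u\})\,du$.

**Proposition 2.** *For every compact $S\subset\mathbb R^d$ with nonempty interior,*
$$\gamma_T(S)\sim\frac{(\log T)^{d+1}}{2(d+1)!\,(\log\log T)^d}.$$
*Hence $\Gamma_T(c)\sim c_{\max}\gamma_T(\mathcal X)$ if $c>0$ is continuous and $\mathcal X$ is the closure of its interior.*

**Two price levels.** To study large price differences, we split $\mathcal X$ into a compact cheap set $\mathcal X_0$ with nonempty interior and a nonempty expensive set $A=\mathcal X\setminus\mathcal X_0$. In this model we assume that $\mathcal X$ and $\mathcal X_0$ are regular and that $\mu_{\mathcal X}(\bar A\cap\mathcal X_0)=0$. For example, $\mathcal X$ may be a cube and $\mathcal X_0$ a finite union of convex bodies.

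**Definition 2** (Demand curve). *For $\tau\ge0$, let*
$$D(\tau):=\mu_{\mathcal X,\tau\mathbb 1_A}(A),\qquad \tau^*:=\max_{\mathcal X}V_{\mathcal X_0}.$$

**Proposition 3.** *We have $0<\tau^*<\infty$. The function $D$ is continuous and nonincreasing, $D(0)=\mu_{\mathcal X}(A)$, and $D(\tau)>0$ exactly when $\tau<\tau^*$. With $\operatorname{cap}$ denoting transfinite diameter,*
$$\int_0^{\tau^*}D(\tau)\,d\tau=\frac d{d+1}\log\frac{\operatorname{cap}\mathcal X}{\operatorname{cap}\mathcal X_0}.$$

## 4 THEORETICAL GUARANTEES

We describe the algorithm first, then treat fixed and growing prices. Complete proofs are in the Appendix.

### 4.1 CERTIFIED ELIMINATION

Fix a small $a>0$ and put
$$n:=\lceil(1+a)n_T\rceil,\quad N:=N(n),\quad \kappa:=2^{d+1},\quad J:=\lceil\log_2N\rceil,\quad \nu:=\sum_{j=1}^{J+1}2^{-j}\xi_{2^jn}.$$
Since $N(2^jn)\le2^{jd}N$, Lemma 1 gives
$$\|g\|_{\mathcal X}^2\le\kappa^jN\int g^2d\nu\qquad(g\in\mathcal P_{2^jn},\ 1\le j\le J+1).\tag{2}$$
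We say that a measure $\zeta$ *controls* a polynomial $q$ if $\|qp\|_{\mathcal X}^2\le\int p^2d\zeta$ for all $p\in\mathcal P_n$. Sampling according to $\zeta$ then bounds the least-squares variance wherever $q\ge1$.

---

**Algorithm 1** Certified Elimination

**Require:** a nonempty finite set $S_0\subset\mathcal X$; a price bound $h>0$; $q_0\in\mathcal P_n$ with $q_0\ge1$ on $S_0$; a finitely supported measure $\zeta$ controlling $q_0$; $b_0\ge\int hq_0^2d\nu$; $v>0$; $\alpha,\theta\in(0,1]$.

**for** $j=1,\dots,J$, while $S_{j-1}\ne\emptyset$ **do**

1. Set $(\zeta_j,v_j):=(\zeta+\sqrt N\nu,\ v)$ if $j=1$, and $(\kappa^jNq_{j-1}^2\nu,\ 2^{1-j}\theta^2v)$ otherwise.
2. Request $\lceil\sigma^2\zeta_j(\{x\})/v_j\rceil$ labels at each atom $x$ of $\zeta_j$. Fit $\hat f_j\in\mathcal P_n$ to these labels by least squares.
3. Sort $S_{j-1}$ by decreasing $\hat f_j$, and set $b_j:=\alpha b_0(4\kappa)^{-j}$.
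4. Let $S_j$ be the longest prefix that has a *certificate*: a polynomial $q_j$ of degree at most $(2^{j+1}-1)n$ with $q_j\ge1$ on $S_j$ and $\int hq_j^2d\nu\le b_j$.
5. Make the first discarded action, if there is one, a *finalist*.

**end for**

Label each finalist $\lceil\sigma^2J/(\theta^2v)\rceil$ times. Play the empirically best finalist $\hat x$ for all remaining rounds, without labels.

---

Finding a certificate is a convex quadratic program, and the empty prefix has the certificate $0$. By (2), a certificate shows that the surviving actions are cheap to measure again.

The algorithm works because the estimation noise is itself a polynomial. After rescaling and multiplication by $q_{j-1}^2$, the noise is a certificate for the set of actions that it overrates. A prefix without a certificate must therefore contain an action that is not overrated. No union bound over $S_0$ is needed.

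**Proposition 4.** *Fix $a,\alpha,\theta$. Suppose that $v=T^{-2/3+o(1)}$, that the mass and number of atoms of $\zeta$ are at most $T^{o(1)}$, and that $h/b_0$, $b_0/h$ and $|q_0|$ are bounded on $\mathcal X$ uniformly in $T$. For large $T$ the following hold, with $o(1)$ terms uniform in $f\in\mathcal F$ and $s$.*

*(a) If $c+\Delta_f\le h$, the labelled rounds contribute regret at most*
$$\frac{\sigma^2}{v}\Big(\int(c+\Delta_f)\,d\zeta+\big(\kappa\alpha\theta^{-2}+o(1)\big)Nb_0\Big).$$

*(b) For every $s\ge1$, with probability at least $1-4e^{-s}$,*
$$\max_{S_0}f-f(\hat x)\le(1+C_d\theta+o(1))\sqrt{2vs}+C_d\sqrt{v/\alpha}.$$

### 4.2 FIXED PRICES

**Theorem 5** (Minimax regret). *For every continuous $c:\mathcal X\to(0,\infty)$,*
$$R^*_{T,\delta}(c)\sim\Psi(\bar cN_T).$$
*Moreover, with a universal $C_0>0$ and for all large $T$,*
$$C_0(\sigma^2\bar cN_TT^2)^{1/3}\le R_T^*(c)\le C_d(\sigma^2\bar cN_TT^2)^{1/3}.$$

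*Proof sketch.* Variance $v$ at every action costs about $\sigma^2\bar cN_T/v$, and Algorithm 1 turns it into a final gap of about $\sqrt{2vL}$. Optimizing $v$ gives $\Psi$. For the lower bound, we hide a bump at a random location drawn approximately from $c\,d\mu_{\mathcal X}/\bar c$. The bumps can be shaped so that no action yields more than about $1/(\bar cN_T)$ units of information per unit of cost.

Neither the lengthscale nor the norm bound affects the leading term. The cube of that term is linear in $c$, as it would be if substitution were impossible. The next result shows that substitution is in fact incompatible with optimality.

**Theorem 6** (No substitution). *Let $c>0$ be continuous. Consider any policies with $\sup_f\mathbb P_f(R_T>r_T)\le\delta$, where $r_T\sim R^*_{T,\delta}(c)$. Under $f=0$, for every continuous $\varphi$,*
$$\frac{\Lambda(\varphi)}{\Lambda(1)}\longrightarrow\int\varphi\,d\mu_{\mathcal X}\quad\text{in probability.}$$

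### 4.3 GROWING PRICES

**Theorem 7** (Demand curve and choke price). *Let $c_T=1$ on $\mathcal X_0$ and $c_T=M_T$ on $A$, where $M_T\to\infty$ and $\log M_T/(2n_T)\to\tau\in[0,\infty]$.*

*(i) If $\tau<\tau^*$, then $R^*_{T,\delta}(c_T)\sim\Psi\big(D(\tau)M_TN_T\big)$.*

*(ii) If $\tau\ge\tau^*$, then*
$$R^*_{T,\delta}(c_T)=(LT^2)^{1/3}\exp\big((\tfrac23\tau^*+o(1))n_T\big),$$
*and this rate is attained without any label in $A$.*

*The same statements hold for $R_T^*(c_T)$ with $L=1$, except that (i) then holds up to factors independent of $T$.*

To reach variance $v$ everywhere, the design used in (i) buys about $D(\tau)\sigma^2N_T/v$ expensive labels. This is why we call $D$ a demand curve. The choke price is $\exp((2\tau^*+o(1))n_T)=T^{o(1)}$.

**Comparison to Schur et al. [2026].** By Proposition 2, their upper bound exceeds the optimum by a factor of order
$$\Big(\frac{\beta_T}{L}\cdot\frac{c_{\max}}{\bar c}\cdot\log T\Big)^{1/3}.$$
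They ask whether $\Gamma_T(c)$ remains optimal for general kernels, and conjecture that smooth costs limit the transfer of information between regions. For the RBF kernel, Theorems 5 and 6 confirm that such transfer brings no first-order gain at fixed continuous prices. Even so, $\Gamma_T(c)$ has the wrong dependence on the cost, since $c_{\max}/\bar c$ is unbounded over smooth costs.

## 5 EXAMPLES

**Example 1.** On $[-1,1]$, the costs $1+Mx^2$ and $1+M(1-x^2)$ have Lebesgue means $1+M/3$ and $1+2M/3$. Both have $\bar c=1+M/2$, so their high-probability minimax regrets are asymptotically equal. Under the first cost, an optimal learner on the flat instance labels most densely near the endpoints, where labels are most expensive.

**Example 2.** Let $\mathcal X=[-1,1]$ and $A=(-\omega,\omega)$. Then $V_{\mathcal X_0}(z)=\frac12V_{[\omega^2,1]}(z^2)$ and $\operatorname{cap}\mathcal X_0=\frac12\sqrt{1-\omega^2}$. Hence
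$$D(0)=\frac2\pi\arcsin\omega,\qquad\tau^*=\frac12\log\frac{1+\omega}{1-\omega},\qquad\int_0^{\tau^*} D=-\frac14\log(1-\omega^2).$$
For $\omega=1/2$, demand stays at $1/3$ for all price ratios $e^{o(n_T)}$, including every power of $\log T$. It vanishes at the price $3^{(1+o(1))n_T}$.

## 6 RELATED WORK

Paid observations in finite bandits were studied by Seldin et al. [2014] and Tucker et al. [2023]. Our model is that of Schur et al. [2026], whose lower bounds concern independent arms. In instance-dependent best-arm identification, the optimal allocation does respond to fixed costs [Kanarios et al., 2024]. Our results concern the minimax problem.

For the RBF kernel without costs, Iwazaki [2026] proves lower bounds on the sphere with the factor $(\log T/\log\log T)^d$, using bumps built from spherical harmonics. Our bumps are related, but come from weighted optimal designs on a general domain. Janz et al. [2026] determine the order of $\gamma_T$. Proposition 2 adds the constant, whose independence of the set is what matters for $\Gamma_T(c)$.

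Algorithm 1 follows the schedule of median elimination [Even-Dar et al., 2006]. Spending almost everything in one aggressive first round, to obtain a sharp constant, is an idea of Hassidim et al. [2020] for independent arms. The new ingredient is the use of polynomial certificates in place of counting surviving arms.

The closest work in approximation theory is Adcock [2025], on least-squares recovery with nonuniform evaluation costs. For polynomials on an interval and algebraically growing costs, it combines arcsine sampling with extrapolation, and obtains bounds that are optimal up to logarithmic factors. The upper bound in Theorem 7(ii) is least-squares extrapolation, as in Demanet and Townsend [2019]. Convergence of optimal designs is due to Bloom et al. [2010], building on work of Berman and Boucksom.

## 7 CONCLUSION AND FUTURE WORK

With the RBF kernel, fixed prices affect how many labels an optimal learner buys on the flat instance, but not where it buys them. Substitution appears when the logarithm of the price ratio is comparable to the effective polynomial degree, and a weighted equilibrium measure describes it.

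These results are asymptotic, and $n_T$ grows slowly. They do not rule out useful substitution at moderate horizons or on small finite action sets. We have not determined the leading constant for expected regret. Our lower bound also uses positivity of $c$, and costs that vanish on an open set remain to be understood.

## A PROOFS

### A.1 THE KERNEL AND POLYNOMIALS

**Lemma 8.** *There is $C=C(\mathcal X,\ell)$ with the following properties.*

*(a) There are linear maps $\Pi_m$ from the RKHS to $\mathcal P_m$ with $\|f-\Pi_mf\|_{\mathcal X}\le C^{m+1}\|f\|_k/\sqrt{m!}$.*

*(b) For $z\in\mathcal X$ and $p\in\mathcal P_m$, we have $\|k(z,\cdot)p\|_k\le C^m\sqrt{m!}\,\|p\|_{\mathcal X}$.*

*Proof.* (a) Take the minimal-norm extension of $f$ to $\mathbb R^d$. By the reproducing property, its $j$th derivative along any unit vector is at most
$$\|f\|_k\,\ell^{-j}\sqrt{(2j-1)!!}\le\|f\|_k(\sqrt2/\ell)^j\sqrt{j!}.$$
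Let $\Pi_mf$ be its Taylor polynomial at a fixed point of $\mathcal X$, and bound the remainder.

(b) The functions $y\mapsto k(z,y)((y-z)/\ell)^{\mathbf i}/\sqrt{\mathbf i!}$, for multi-indices $\mathbf i$, are orthonormal in the RKHS [Steinwart et al., 2006]. Write $p(z+\ell w)=\sum p_{\mathbf i}w^{\mathbf i}$. Parseval's identity on the torus gives
$$\|k(z,\cdot)p\|_k^2\le m!\sum p_{\mathbf i}^2\le m!\max_{|w_1|=\dots=|w_d|=1}|p(z+\ell w)|^2.$$
Now apply (1). ∎

We will repeatedly use the following consequence of Stirling's formula. For fixed $u>0$,
$$m\sim un_T\quad\Longrightarrow\quad N(m)\sim u^dN_T,\quad C^m=T^{o(1)},\quad\sqrt{m!}=T^{u/3+o(1)}.\tag{3}$$

### A.2 PROOF OF PROPOSITION 2

We apply Lemmas 1 and 8 on $S$. Put $m=\lceil\log T/\log\log T\rceil$. Uniformly in $j\le2m$, we have $j!=T^{j/m+o(1)}$. The kernel matrix has the same nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ as the form $f\mapsto\sum_tf(x_t)^2$ on the RKHS.

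For any design, restrict this form to $\ker\Pi_j$, which has codimension at most $N(j)$. This gives $\lambda_{N(j)+1}\le TC^{2j+2}/j!$. Also $\lambda_1\le T$. Thus $\lambda_{N(j)+1}\le T^{1-j/m+o(1)}$ for $j\le2m$, and the eigenvalues beyond index $N(2m)$ have sum $o(1)$.

For a matching design, take $\lfloor T\xi_m(\{x\})\rfloor$ copies of each atom $x$, and complete arbitrarily to $T$ points. For $p\in\mathcal P_m$,
$$\sum_tp(x_t)^2\ge\big(T/N(m)-N(m)^2-1\big)\|p\|_S^2.$$
The kernel is bounded below on $S\times S$. Restricting the form to $k(z,\cdot)\mathcal P_j$ and using Lemma 8(b) gives $\lambda_{N(j)}\ge T^{1-j/m-o(1)}$ for $j\le m$.

Together these bounds yield
$$\gamma_T(S)=\frac{\log T}2\sum_{j=1}^m\big(N(j)-N(j-1)\big)\Big(1-\frac jm\Big)+o(m^d\log T)\sim\frac{m^d\log T}{2(d+1)!}.$$
For $u<c_{\max}$, the set $\{c\ge u\}$ has nonempty interior. So $\gamma_T(\{c\ge u\})/\gamma_T(\mathcal X)\to1$, and dominated convergence proves the second claim. ∎

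### A.3 PROOF OF PROPOSITION 3

Write $G=V_{\mathcal X_0}$. Write $\xi_m^\tau$, $\mu_\tau$ and $V_\tau$ for the design, equilibrium measure and regularized extremal function with $Q=\tau\mathbb 1_A$. For $y\in A$, the Weierstrass theorem gives a polynomial with $|p(y)|>\|p\|_{\mathcal X_0}$. Hence $\tau^*>0$ by (1). It is finite because $G$ is continuous.

*Support.* Let $\tau>0$. Lemma 1 gives $K_m(y,y)\le N(m)$ on $\mathcal X_0$. Since $K_m(y,y)$ is the maximum of $p(y)^2$ over unit-norm $p$, (1) gives $K_m(y,y)\le N(m)e^{2mG(y)}$ everywhere. At an atom in $A$ we have $K_m(y,y)=N(m)e^{2m\tau}$, so $G(y)\ge\tau$. Thus $\xi_m^\tau$ and $\mu_\tau$ are supported on the disjoint compact sets $\mathcal X_0$ and $\mathcal X\cap\{G\ge\tau\}$. It follows that
$$\xi_m^\tau(A)\to D(\tau).\tag{4}$$
For $\tau=0$, (4) holds because the relative boundary of $A$ is $\mu_{\mathcal X}$-null.

*Continuity.* We have $|V_\tau-V_{\tau'}|\le|\tau-\tau'|$. The Monge–Ampère operator is weakly continuous under uniform convergence, so $\mu_\tau$ is weakly continuous in $\tau$. For $\tau\ge u>0$, the support property gives $D(\tau)=\int\min(G/u,1)\,d\mu_\tau$, which is continuous. Continuity at $0$ follows from the null-boundary assumption.

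*Zeros.* The support property gives $D=0$ on $(\tau^*,\infty)$, and continuity gives $D(\tau^*)=0$. For the converse we use the domination principle [Bedford and Taylor, 1988]: if $u,w\in\mathcal L$, $w\ge\log^+|z|-O(1)$, and $u\le w$ almost everywhere for the Monge–Ampère measure of $w$, then $u\le w$ everywhere.

We have $0\le V_{\mathcal X}\le V_\tau\le V_{\mathcal X}+\tau$. If $D(\tau)=0$, then $\mu_\tau$ is carried by $\mathcal X_0$, where $G=0\le V_\tau$. Hence $G\le V_\tau\le\tau$ on $\mathcal X$, so $\tau\ge\tau^*$.

*Monotonicity and area.* Let $\Phi_m(\tau)$ be the maximal log-determinant in Lemma 1. For a fixed finitely supported design, the Cauchy–Binet formula shows that the log-determinant is convex in $\tau$. For the design $\xi_m^\tau$, its derivative at $\tau$ is
$$-2m\int_AK_m(y,y)e^{-2m\tau}d\xi_m^\tau(y)=-2mN(m)\,\xi_m^\tau(A).$$
This number is therefore a subgradient of the convex function $\Phi_m$. So $\xi_m^\tau(A)$ is nonincreasing in $\tau$, and by (4) so is $D$. Moreover,
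$$\int_0^u\xi_m^\tau(A)\,d\tau=\frac{\Phi_m(0)-\Phi_m(u)}{2mN(m)}.$$
For $u>\tau^*$, the support property shows that $\Phi_m(u)$ is the maximal unweighted log-determinant on $\mathcal X_0$. On a set $E$, that maximum divided by $2mN(m)$ tends to $\frac d{d+1}\log\operatorname{cap}E$ [Bloom et al., 2010, Proposition 2.6]. Dominated convergence finishes the proof. ∎

### A.4 PROOF OF PROPOSITION 4

*Termination and cost.* By (2),
$$\|q_J\|_{\mathcal X}^2\le\frac{\kappa^{J+1}Nb_J}{\min h}=O(N4^{-J})=O(1/N).$$
So for large $T$ the last surviving set is empty, and there are between $1$ and $J$ finalists. For $j\ge2$,
$$\frac1{v_j}\int h\,d\zeta_j\le\frac{\kappa^jNb_{j-1}}{v_j}=2^{1-j}\,\frac{\kappa\alpha Nb_0}{\theta^2v}.$$
These terms sum to at most $\kappa\alpha Nb_0/(\theta^2v)$. The measure $\sqrt N\nu$ and the finalists contribute $O((\sqrt N+J^2)b_0/v)$. All designs have at most $T^{o(1)}$ atoms, so rounding contributes at most $T^{o(1)}b_0$. This proves (a). Each $\zeta_j$ has mass at most $T^{o(1)}$, so at most $T^{2/3+o(1)}<T$ labels are requested.

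*The fit in one round.* Condition on the past before round $j$, and write $q=q_{j-1}$. The measure $\zeta_j$ controls $q$, by assumption for $j=1$ and by (2) otherwise. Since $q\not\equiv0$, the fit is unique. Write it as $\hat f_j(y)=\langle w(y),\text{labels}\rangle$, and let $Z(y)=\langle w(y),\varepsilon\rangle\in\mathcal P_n$ be its noise part. If the $x_i$ are the points labelled in this round, then
$$|w(y)|^2=\sup_{p\in\mathcal P_n\setminus\{0\}}\frac{p(y)^2}{\sum_ip(x_i)^2},\qquad\text{so}\qquad\sigma^2q(y)^2|w(y)|^2\le v_j\quad(y\in\mathcal X).\tag{5}$$
On $S_{j-1}$ we have $q\ge1$, and the round has at most $T^{o(1)}/v_j$ labels. Cauchy–Schwarz therefore gives $\|w(y)\|_1\le T^{o(1)}$ there. The fit reproduces $\Pi_nf$, so Lemma 8(a) and (3) give
$$|\hat f_j-f-Z|\le\beta\ \text{ on }S_{j-1},\qquad\beta=T^{-(1+a)/3+o(1)}.\tag{6}$$

*The loss in one round.* Let $y^*$ maximize $f$ on $S_{j-1}$, and put
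$$U_j^2:=\frac1{b_j}\int hq^4Z^2d\nu.$$
Let $S_j^+$ consist of $S_j$ and the new finalist, if any. We claim that
$$\max_{S_j^+}f\ge f(y^*)-U_j-(-Z(y^*))_+-2\beta.\tag{7}$$
This is clear if $y^*\in S_j^+$. Otherwise $S_j^+$ is a prefix without a certificate, and $\hat f_j\ge\hat f_j(y^*)$ on it.

For any $u>U_j$, the polynomial $q^2Z/u$ has degree at most $(2^{j+1}-1)n$ and meets the budget $b_j$. It must therefore be less than $1$ at some $y\in S_j^+$. Since $q(y)\ge1$, this forces $Z(y)<u$. By (6),
$$f(y)\ge\hat f_j(y)-u-\beta\ge\hat f_j(y^*)-u-\beta\ge f(y^*)+Z(y^*)-u-2\beta.$$
Letting $u\downarrow U_j$ proves (7).

*Concentration.* We have $b_jU_j^2=\varepsilon^\top\Sigma\varepsilon$ with $\Sigma=\int hq^4ww^\top d\nu$. By (5),
$$\sigma^2\|\Sigma\|\le\sigma^2\operatorname{tr}\Sigma\le v_jb_{j-1}.$$
For positive semidefinite $\Sigma$, the inequality of Hsu et al. [2012] implies
$$\mathbb P\big(\varepsilon^\top\Sigma\varepsilon>\sigma^2(2\operatorname{tr}\Sigma+3u\|\Sigma\|)\big)\le e^{-u}.\tag{8}$$
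Also, $Z(y^*)$ is a centred Gaussian with variance at most $v_j$.

For $j\ge2$ take $u=s+j$. Outside an event of probability $2e^{-s-j}$,
$$U_j+(-Z(y^*))_+\le\sqrt{4\kappa v_j(2+3u)}+\sqrt{2v_ju}.$$
The sum of these bounds over $j\ge2$ is at most $C_d\theta\sqrt{vs}$.

In round one we need a better bound on $\|\Sigma\|$. For a unit vector $e$, the polynomial $p_e=\langle w,e\rangle$ is the least-squares fit to the data $e$, so $\sum_ip_e(x_i)^2\le1$. Since $\zeta_1\ge\sqrt N\nu$, we get $\sigma^2\int p_e^2d\nu\le v/\sqrt N$. Hence $\sigma^2\|\Sigma\|=O(vb_0/\sqrt N)$. Outside an event of probability $2e^{-s}$, we then have
$$U_1^2\le\frac{4\kappa v}\alpha\big(2+O(s/\sqrt N)\big),\qquad-Z(y^*)\le\sqrt{2vs}.$$

Finally, all finalist means are estimated within $2\theta\sqrt{vs}$, except with probability $2Je^{-2sJ}\le e^{-s}$. The failure probabilities total less than $4e^{-s}$. Finalists are never dropped, so the best value among survivors and finalists falls in each round by at most the loss in (7). Summing these losses and using $J\beta=o(\sqrt v)$ proves (b). ∎

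### A.5 A LOWER-BOUND LEMMA

A *bump family* is a finite collection of RKHS functions $g_i$ with $\max_{\mathcal X}g_i\ge1$, together with a probability vector $\pi$. Its *energy* is the function $\psi:=\sum_i\pi_ig_i^2$.

**Lemma 9.** *Let $1/\eta\ge2$ be an integer, and let $r,\rho,p>0$. Take a bump family with $\|g_i\|_k\le BT/(2r)$ and $\psi\le\eta^3/6$. Suppose that a policy satisfies $\sup_f\mathbb P_f(R_T>r)\le\delta$ for some $\delta\in(0,1)$, and*
$$\mathbb P_0\big(\Lambda(c)\le r,\ \Lambda(\psi)\le\Lambda(c)/\rho\big)\ge p.$$
*Then*
$$\sqrt{\log\frac1\delta}\le\frac{(1+\eta)^2}{1-\eta}\sqrt{\frac{2r^3}{27\sigma^2\rho T^2}}+\sqrt{\log\frac4{p\eta^2}}.$$

*Proof.* For some $u\in\{0,\eta r,\dots,(1-\eta)r\}$, the event in the hypothesis intersected with $\{u\le\Lambda(c)\le u+\eta r\}$ has $\mathbb P_0$-probability at least $p\eta$. Call this intersection $E$. Let $E_i\subset E$ be the event on which also
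$$\Lambda(g_i^2)\le(1+\eta)\Lambda(c)/\rho\qquad\text{and}\qquad\frac1T\sum_{t=1}^Tg_i(x_t)<\eta.$$
Fix a transcript in $E$ and draw $i\sim\pi$. By Markov's inequality, the first condition fails with probability at most $1/(1+\eta)$. By Jensen's and Markov's inequalities, the second fails with probability at most $\max\psi/\eta^2\le\eta/6$. Both therefore hold with probability at least $\eta/2$. So some $i$ has $\mathbb P_0(E_i)\ge p\eta^2/2=2e^{-\lambda}$, where $\lambda=\log(4/(p\eta^2))$.

Take $f=\frac{r-u}{(1-\eta)T}\,g_i\in\mathcal F$. On $E_i$, the regret under $f$ exceeds $u+(r-u)=r$. Hence $\mathbb P_f(E_i)\le\delta$.

Under $\mathbb P_0$, the likelihood ratio $d\mathbb P_f/d\mathbb P_0$ equals $e^{W-V/2}$, where $W=\sigma^{-2}\sum_to_tf(x_t)\varepsilon_t$ and $V=\sigma^{-2}\Lambda(f^2)$. On $E_i$, the AM–GM inequality gives
$$V\le\frac{(1+\eta)(r-u)^2(u+\eta r)}{(1-\eta)^2\sigma^2\rho T^2}\le\frac{4(1+\eta)^4r^3}{27(1-\eta)^2\sigma^2\rho T^2}=:\bar V.$$
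Since $\mathbb E_0e^{-zW-z^2V/2}=1$ for every $z$, Chernoff's method gives
$$\mathbb P_0\big(W\le-\sqrt{2\bar V\lambda},\ V\le\bar V\big)\le e^{-\lambda}.$$
Therefore
$$\delta\ge\mathbb P_f(E_i)\ge e^{-\lambda}e^{-\sqrt{2\bar V\lambda}-\bar V/2}=\exp\Big(-\big(\sqrt\lambda+\sqrt{\bar V/2}\big)^2\Big).\qquad∎$$

**Lemma 10.** *Let $\varphi>0$ be continuous and let $\eta\in(0,1)$. There is $a>0$ such that, for large $T$, some bump family satisfies*
$$\|g_i\|_k\le T^{1/3-a/4},\qquad\psi\le\frac{\varphi}{(1-\eta)N_T\int\varphi\,d\mu_{\mathcal X}}.$$

*Proof.* Choose a polynomial $q$, positive on $\mathcal X$, with $(1-a)\varphi\le q^2\le\varphi$. Put $m=\lfloor(1-a)n_T\rfloor$. For each atom $x$ of $\xi_m$, define
$$g_x(y)=k(x,y)\,\frac{q(y)K_m(x,y)}{q(x)N(m)},\qquad\pi_x=\frac{q(x)^2\xi_m(\{x\})}{\int q^2d\xi_m}.$$
By Lemma 1, $g_x(x)=1$ and $|K_m|\le N(m)$ on $\mathcal X^2$. Lemma 8(b) and (3) give the norm bound. The reproducing property gives
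$$\psi(y)\le\frac{q(y)^2K_m(y,y)}{N(m)^2\int q^2d\xi_m}\le\frac{\varphi(y)}{N(m)\int q^2d\xi_m}.$$
The last denominator is at least $((1-a)^{d+1}-o(1))N_T\int\varphi\,d\mu_{\mathcal X}$. Take $a$ small. ∎

### A.6 PROOF OF THEOREM 5

*Lower bounds.* Let $r$ be a regret level achieved with confidence $1-\delta$. We may assume that $r\le T^{2/3+o(1)}$. Take the family of Lemma 10 with $\varphi=c$, and put $\rho=(1-\eta)\bar cN_T$. For large $T$, the norm and energy conditions of Lemma 9 hold. We have $\psi\le c/\rho$, and $R_T=\Lambda(c)$ under $f=0$, so we may take $p=1/2$. Letting $T\to\infty$ and then $\eta\to0$ gives $r\ge(1-o(1))\Psi(\bar cN_T)$.

For expected regret, repeat this argument with $\eta=1/2$ and the fixed value $\delta=e^{-9}$. Since $3-\sqrt{\log32}>1$, it bounds $R^*_{T,e^{-9}}$ below by a universal multiple of $(\sigma^2\bar cN_TT^2)^{1/3}$. Markov's inequality gives $R_T^*\ge e^{-9}R^*_{T,e^{-9}}$.

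*Upper bounds.* A label incurs the gap $\Delta_f$ as well as its price. We remove the effect of the gap with a short pilot experiment.

Fix $\eta>0$. The class $\mathcal F$ is bounded and equi-Lipschitz. Choose a finite $\eta/5$-net $\mathcal G\subset\mathcal F$ in supremum norm, and a finite $Y\subset\mathcal X$ with $\|f-f'\|_{\mathcal X}\le\|f-f'\|_Y+\eta/5$ for all $f,f'\in\mathcal F$. Using $O(L+\log T)$ labels, estimate $f$ on $Y$ within $\eta/5$, with failure probability at most $\delta/(2T)$. On success, the element $g\in\mathcal G$ closest to the estimates on $Y$ satisfies $\|f-g\|_{\mathcal X}\le\eta$.

Let $Y_T$ be a finite $1/T$-net of $\mathcal X$, and set
$$h=c+\Delta_g+2\eta,\qquad S_0=\{y\in Y_T:\Delta_g(y)\le3\eta\}.$$
On success, $c+\Delta_f\le h$ and $\max_{S_0}f\ge\max_{\mathcal X}f-O(1/T)$.

The positive continuous function $\sqrt{(c+6\eta)/h}$ exceeds $1$ on the compact set $\{\Delta_g\le3\eta\}$. Approximating it from below gives a polynomial $q_0$ with
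$$q_0\ge1\text{ on }\{\Delta_g\le3\eta\},\qquad hq_0^2\le c+6\eta\text{ on }\mathcal X.$$
Since $\mathcal G$ is finite, the degree of $q_0$ is at most some $m_0$ independent of $T$. Put
$$\zeta=N(n+m_0)\,q_0^2\,\xi_{n+m_0},\qquad b_0=\bar c+7\eta,\qquad\rho=Nb_0.$$
By Lemma 1, $\zeta$ controls $q_0$. For large $T$, the same lemma gives $\int hq_0^2d\nu\le b_0$ and $\int h\,d\zeta\le\rho$.

Run Algorithm 1 with $\alpha=\theta^3$ and with $v$ defined by $\sqrt{2vL}=(4\sigma^2\rho L/T)^{1/3}$. Apply Proposition 4 with $s=L+\log8$. Since $L\to\infty$, with probability at least $1-\delta$ we have
$$R_T\le(1+C_d\theta+o(1))\Big(\frac{\sigma^2\rho}v+T\sqrt{2vL}\Big)=(1+C_d\theta+o(1))\Psi(\rho).\tag{9}$$
Here $\rho\sim(1+a)^d(\bar c+7\eta)N_T$. Letting $a,\eta,\theta\to0$ proves the high-probability bound.

For expected regret, take $\alpha=\theta=1$ and use $L=1$ in the pilot and in the definition of $v$. A failed pilot contributes $O(1)$ in expectation. Integrating Proposition 4(b) over $s$ gives
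$$\mathbb E_fR_T\le C_d(\sigma^2\rho/v+T\sqrt v)\le C_d(\sigma^2\rho T^2)^{1/3}.$$
Choose $a$ and $\eta$ so that $\rho\le2\bar cN_T$ for large $T$. ∎

### A.7 PROOF OF THEOREM 6

Write $\bar\varphi=\int\varphi\,d\mu_{\mathcal X}$. We claim that, for continuous $\varphi>0$ and $u\in(0,1)$,
$$\mathbb P_0\big(\Lambda(\varphi)/\bar\varphi\le(1-u)\Lambda(c)/\bar c\big)\to0.\tag{10}$$
Suppose instead that this probability is at least $2p>0$ along a subsequence. Take the family of Lemma 10 for $\varphi$. On the event in (10), we have $\Lambda(\psi)\le\Lambda(c)/\rho$ with $\rho=(1-\eta)\bar cN_T/(1-u)$. Also $\mathbb P_0(\Lambda(c)>r_T)\le\delta\to0$, so Lemma 9 applies. Divide its conclusion by $\sqrt L$ and use $r_T\sim\Psi(\bar cN_T)$. In the limit,
$$1\le(1+\eta)^2(1-\eta)^{-3/2}(1-u)^{1/2},$$
which is false for small $\eta$. This proves (10).

The event in (10) contains $\{\Lambda=0\}$, so a label is requested with probability tending to one. If $0<\varphi<c$, applying (10) to both $\varphi$ and $c-\varphi$ gives $\Lambda(\varphi)/\Lambda(c)\to\bar\varphi/\bar c$ in probability. By linearity this holds for all continuous $\varphi$. Divide by the case $\varphi=1$. ∎

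### A.8 PROOF OF THEOREM 7

*Lower bound in (i).* Choose $a>0$ small enough that $\tau'=(\tau+a)/(1-a)<\tau^*$, and put $m=\lfloor(1-a)n_T\rfloor$. For large $T$ we have $e^{2m\tau'}\ge M_T$. Let $\xi=\xi_m^{\tau'}$, with kernel $K_m$. For each atom $x\in A$, define
$$g_x(y)=k(x,y)\frac{K_m(x,y)}{N(m)e^{2m\tau'}},\qquad\pi_x=\frac{\xi(\{x\})}{\xi(A)}.$$
By Lemma 1, $g_x(x)=1$ and the polynomial factor is bounded by $1$ on $\mathcal X$. So $\|g_x\|_k\le T^{1/3-a/4}$ for large $T$. The reproducing property gives $\int_AK_m(x,y)^2e^{-2m\tau'}d\xi(x)\le K_m(y,y)$. Hence
$$\psi(y)\le\frac{e^{-2m\tau'}K_m(y,y)}{N(m)^2\xi(A)}\le\frac{c_T(y)}{\rho},\qquad\rho:=M_TN(m)\xi(A).$$
By (4), $\xi(A)\to D(\tau')>0$, so $\max\psi\to0$. Apply Lemma 9 as in Section A.6. Then let $a\to0$ and use the continuity of $D$. This gives both the high-probability and the expected lower bound.

*Upper bound in (i).* Put $\tau'=\tau/(1+2a)$, so that $e^{2n\tau'}=o(M_T)$. Run Algorithm 1 with $S_0=Y_T$, $q_0=1$, $h=b_0=M_T+2B$, and
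$$\zeta=N\big(e^{2n\tau'}\mathbb 1_{\mathcal X_0}+\mathbb 1_A\big)\xi_n^{\tau'}.$$
This measure controls $1$ by Lemma 1, and it has mass $T^{o(1)}$. By (4),
$$\int(c_T+\Delta_f)\,d\zeta\le(1+2B)Ne^{2n\tau'}+(M_T+2B)N\xi_n^{\tau'}(A)\sim M_TND(\tau')=:\rho.$$
With $\alpha=\theta^3D(\tau')$ and $v$ as in Section A.6, Proposition 4 again gives (9). Let $a,\theta\to0$. For expected regret, take $\alpha=\theta=L=1$ and integrate the tail.

*Lower bound in (ii).* Minimax regret is nondecreasing in the cost. Compare $M_T$ with the smaller price $e^{2\tau'n_T}$, where $0<\tau'<\tau^*$. Apply (i) and let $\tau'\uparrow\tau^*$.

*Upper bound in (ii).* Let $\xi$ be the unweighted optimal design of degree $n$ on $\mathcal X_0$, and put $v=(e^{n\tau^*}T\sqrt L)^{-2/3}$. Request $\lceil\sigma^2N\xi(\{x\})/v\rceil$ labels at each atom. Fit $\hat f\in\mathcal P_n$ by least squares, and commit to a maximizer of $\hat f$ on $\mathcal X$. The labelled rounds contribute regret $O(N/v)$.

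The noise part $Z$ of the fit satisfies
$$\|Z\|^2_{\mathcal X_0}\le N\int Z^2d\xi\le\frac v{\sigma^2}\sum_iZ(x_i)^2.$$
The vector $(Z(x_i))_i$ is a rank-$N$ orthogonal projection of the noise. By (8), $\|Z\|_{\mathcal X_0}^2\le v(2N+3s)$ with probability at least $1-e^{-s}$. As in (6), $\|\hat f-\Pi_nf-Z\|_{\mathcal X_0}=o(\sqrt v)$. Applying (1) to $\hat f-\Pi_nf$, and then Lemma 8(a), gives
$$\|\hat f-f\|_{\mathcal X}=O\big(e^{n\tau^*}\sqrt{v(N+s)}\big).$$
With $s=L$, the total regret is $O\big(N(LT^2)^{1/3}e^{2n\tau^*/3}\big)$. Since $N=e^{o(n_T)}$ and $a$ is arbitrary, this is the claimed rate. Taking $L=1$ and integrating over $s$ gives the bound in expectation. ∎
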